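# Memory Limits on Adaptive Tracking of Sum-of-Sines Stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly electric fish follow a lone sinusoid better than the same sinusoid inside a sum of sines, although both stimuli are deterministic. We ask how many sinusoids can be tracked by any time-invariant system, linear or not, that samples once per sensorimotor delay, remembers $L$ samples, and amplifies unpredictable motion by at most $\gamma$ in root mean square. The frequencies are unknown and may be arbitrarily close. For $N\le L/10$, we determine the least $\gamma$ that allows perfect tracking of every sum of $N$ sinusoids, up to a factor polynomial in $1+N^2/L$. The resulting capacity is $(1+o(1))\sqrt{L\ln\gamma/8}$ sinusoids as $\gamma\to\infty$ with $\ln\gamma=o(L)$, which is half the capacity with known frequencies. For $\gamma$ bounded away from 1, and $N$ between a large multiple of $\sqrt{L\ln\gamma}$ and a small multiple of $L$, the least worst-case relative error is $\gamma^{-\Theta(L/N)}$. A self-regularized least-squares tracker attains the upper bounds. For fixed $\gamma>1$, the square-root law also holds in continuous time.

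## I. Introduction

The glass knifefish *Eigenmannia virescens* holds its position inside a moving refuge despite a sensorimotor delay. Its response violates superposition: a slow sinusoid is followed almost perfectly on its own, and less well as one component of a sum of sines [1]. The usual interpretation is that the first stimulus is predictable and the second is not.

Yang et al. [2] modeled the single-sine response by coupling a frequency identifier to a controller based on the internal model principle (IMP) [3]. They proved exponential convergence for one sinusoid and left sums of sines and noise open. Behind that open case lies a more basic question. A sum of sines is as deterministic as a single sine, so why, and at how many components, should it stop being predictable? This paper answers the question for all trackers with a finite memory and a bounded response to unpredictable motion.

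The closest earlier work comes from three areas. Adaptive regulators cancel sinusoids of unknown frequency [4], and Li and Weiss [5] allow an unknown number of them in Gaussian noise, using observation blocks that grow without bound. Online least squares predicts marginally stable systems [6]–[8], but with an additive regret, which does not give zero error from a finite window. Finally, the scale $N\approx\sqrt L$ is known for linear filters with prescribed frequencies. It appears in the theory of polynomials with prescribed zeros [9]–[11] and in Ostrovskii's sharp-order bound for causal reproducing filters [12]; see [13] for related extrapolation bounds. Following Juditsky and Nemirovski [14], the work [12] also adapts such filters to unknown frequencies in white Gaussian noise, with logarithmic losses. To our knowledge, none of these results determines the worst-case gain or error of the best nonlinear tracker with finite memory.

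We establish three results. First, a single adaptive tracker matches every linear filter of a given length and norm, on every stimulus, within an explicit factor and with no additive term. Second, perfect tracking of $N$ arbitrary unknown sinusoids from $L$ samples requires, and is possible with, a noise gain of $\exp((8+o(1))N^2/L)$ when $\sqrt L\ll N\ll L$. With known frequencies the constant is 2, so in this range not knowing them costs a factor of four in memory. Third, at a fixed gain greater than 1, the least worst-case error is zero for $N\ll\sqrt L$ and $\exp(-\Theta(L/N))$ for $\sqrt L\ll N\ll L$. For $N>L/2$, it equals the error of not moving at all.

## II. Model

### A. Motivation

We keep three features of the task. The tracker is delayed, so it must predict. It has a finite memory, so it recovers within a fixed time when the stimulus changes. It also has a bounded gain from unpredictable motion to tracking error, the nonlinear counterpart of a bounded sensitivity peak.

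The last two constraints matter jointly. Without a gain bound, Prony's method predicts $N$ sinusoids exactly from $4N$ samples. Without a memory bound, narrow notches cancel any finite set of known frequencies with a gain close to 1.

We impose no internal structure on the tracker and do not model the body. We treat past stimulus values as available, since each is the sum of the sensory error and the tracker's own position.

### B. Formulation

Time $t\in\mathbb Z$ is measured in units of the delay. A *tracker with memory $L$* is a Borel function $F:\mathbb R^L\to\mathbb R$. For a stimulus $r$, its position and error are
$$y_t=F(r_{t-1},\dots,r_{t-L}),\qquad e_t=r_t-y_t .$$
Let $\Sigma_N$ be the set of signals $p_t=\sum_{k=1}^N a_k\cos(\omega_kt+\phi_k)$ with arbitrary real parameters, and write
$$\|x\|_{\rm rms}^2=\limsup_{J\to\infty}\frac1J\sum_{t=1}^Jx_t^2 .$$
A tracker has *performance $(\gamma,\varepsilon)$ on $N$ tones* if
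$$\|e\|_{\rm rms}\le\gamma\|w\|_{\rm rms}+\varepsilon\|p\|_{\rm rms}\tag{1}$$
whenever $r=p+w$ with $p\in\Sigma_N$ and $\|w\|_{\rm rms}<\infty$. Thus $\gamma$ is the noise gain, and $\varepsilon=0$ means perfect tracking of $N$ tones.

Let $\gamma^*(N,L)$ be the infimum of the gains $\gamma$ for which some tracker has performance $(\gamma,0)$. For comparison, take the same infimum when the $N$ frequencies are fixed and known to the designer, and let $\gamma^\circ(N,L)$ be its supremum over those frequencies.

**Problem 1.** How large are $\gamma^*(N,L)$ and $\gamma^\circ(N,L)$?

Let $\varepsilon^*(N,L,\gamma)$ be the infimum of the $\varepsilon$ for which some tracker has performance $(\gamma,\varepsilon)$.

**Problem 2.** At a given gain, how does $\varepsilon^*(N,L,\gamma)$ grow with $N$?

A *filter* is a polynomial $S(z)=1-\sum_{j\ge1}\varphi_jz^j$, acting by $(Sr)_t=r_t-\sum_j\varphi_jr_{t-j}$. The norms $\|S\|_q$, and integrals written without a differential, refer to normalized arc length on the unit circle. For $p\in\Sigma_N$, put $n=2N$ and list the points $e^{\pm i\omega_k}$ as $z_1,\dots,z_n$. Parseval's identity gives
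$$\|S(p+w)\|_{\rm rms}\le\|S\|_\infty\|w\|_{\rm rms}+\max_j|S(z_j)|\,\|p\|_{\rm rms}.\tag{2}$$
The list is closed under conjugation, so replacing the coefficients of $S$ by their real parts increases neither constant in (2). We may therefore construct filters with complex coefficients.

A linear tracker has $e=Sr$ with $\|S\|_\infty\ge S(0)=1$, so it needs $\varepsilon\ge1$ even for one tone. Every tracker with $\varepsilon<1$ must violate superposition.

## III. Adaptive Identification

Our tracker identifies a filter instead of a list of frequencies. Fix integers $M,B\ge1$ and a number $g>1$, and set
$$\rho=\sqrt{g^2-1},\qquad a^2=\rho(g+\rho),\qquad x_t=(r_{t-1},\dots,r_{t-M})^\top .$$
A *run* started at time $s$ uses the loss
$$\ell_t(\varphi)=\sum_{m=s}^{t-1}(r_m-\varphi^\top x_m)^2,\qquad\varphi\in\mathbb R^M .$$
At each time $t\ge s+M$, it computes
$$\lambda_t=\min\{\lambda\ge0:\ \ell_t(\varphi)\le\lambda(a^2-|\varphi|^2)\text{ for some }|\varphi|\le a\}.\tag{3}$$
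The minimum exists by compactness, since $\varphi=0$ is feasible for large $\lambda$. Let $\varphi_t$ be the feasible vector of least norm at $\lambda_t$. The run predicts $\varphi_t^\top x_t$.

The output $y_t$ is the average of the predictions of the $B$ runs started at $t-M,\dots,t-M-B+1$. Multiplying $r$ by a nonzero constant leaves every $\varphi_t$ unchanged, so the tracker is homogeneous.

**Proposition 1.** *This tracker has memory $2M+B-1$. For every stimulus $r$ and every real filter $S$ with $\deg S\le M$ and $\|S\|_2\le g$,*
$$\|e\|_{\rm rms}\le\big(g+\sqrt{g^2-1}\big)\sqrt{1+M/B}\;\|Sr\|_{\rm rms}.\tag{4}$$

The proof combines the usual telescoping argument for online least squares [15] with the commutation of filters used in [14]. The choice (3) is what removes the additive term.

*Proof.* The oldest sample used is $r_{t-2M-B+1}$. Consider one run and a time $t\ge s+M$.

We first note that $\varphi_t$ minimizes $\ell_t(\varphi)+\lambda_t|\varphi|^2$ over $\mathbb R^M$, with minimum $a^2\lambda_t$. This is clear if $\lambda_t=0$. If $\lambda_t>0$, a vector with a smaller value would have norm less than $a$ and satisfy the inequality in (3) strictly, so $\lambda_t$ could be lowered. In particular, $\varphi_t$ is a ridge or least-norm least-squares solution. Since $\lambda_t$ is lower semicontinuous in the data, the tracker is Borel.

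Expanding the quadratic about its minimizer gives
$$\ell_t(\varphi_t+u)+\lambda_t|\varphi_t+u|^2=a^2\lambda_t+W(u),\qquad W(u)=\sum_{m=s}^{t-1}(u^\top x_m)^2+\lambda_t|u|^2 .\tag{5}$$

Next let $\xi=x_t-\sum_{j=1}^M\varphi_{t,j}x_{t-j}$. Its $i$th entry is $r_{t-i}-\varphi_t^\top x_{t-i}$, which is one of the residuals in $\ell_t(\varphi_t)$. Hence $|\xi|^2\le\lambda_t(a^2-|\varphi_t|^2)$. Applying the Cauchy–Schwarz inequality twice yields
$$|u^\top x_t|\le|\varphi_t|\Big(\sum_{j=1}^M(u^\top x_{t-j})^2\Big)^{1/2}+\sqrt{a^2-|\varphi_t|^2}\,\sqrt{\lambda_t}\,|u|\le a\sqrt{W(u)} .\tag{6}$$

Let $d_t=r_t-\varphi_t^\top x_t$ be the error of the run, and take $u=\varphi_{t+1}-\varphi_t$. By (5) and (6),
$$\ell_{t+1}(\varphi_{t+1})+\lambda_t|\varphi_{t+1}|^2=a^2\lambda_t+W(u)+(d_t-u^\top x_t)^2\ge a^2\lambda_t+\frac{d_t^2}{1+a^2}.$$
We also have $\ell_{t+1}(\varphi_{t+1})\le\lambda_{t+1}(a^2-|\varphi_{t+1}|^2)$ and $\lambda_{t+1}\ge\lambda_t$. Therefore
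$$d_t^2\le a^2(1+a^2)(\lambda_{t+1}-\lambda_t).$$

The coefficient vector $\varphi$ of $S$ has norm at most $\rho$, so $\lambda_t\le\ell_t(\varphi)/(a^2-\rho^2)$. Since $a^2(1+a^2)/(a^2-\rho^2)=(g+\rho)^2$, telescoping gives
$$\sum_{t=s+M}^{s+M+B-1}d_t^2\le(g+\rho)^2\sum_{m=s}^{s+M+B-1}(Sr)_m^2 .\tag{7}$$
By convexity, $e_t^2$ is at most the average of the squared errors of its $B$ runs. When (7) is summed over $s$, each $(Sr)_m^2$ appears at most $M+B$ times. Taking time averages proves (4). ∎

## IV. Internal Models with Finite Memory

By (2), a filter is an internal model for $p$ if it vanishes at $z_1,\dots,z_n$. We now bound the gain that such a filter needs.

For $1\le K\le L$, define
$$\Gamma(K,L)^2=\frac{(L+K)!\,(L-K)!}{L!^2},$$
and set $\Gamma(K,L)=\infty$ for $K>L$. For $K\le L$ we have
$$\ln\Gamma(K,L)=\sum_{j=1}^K\operatorname{artanh}\frac{2j-1}{2L+1}\ge\frac{K^2}{2L+1}.\tag{8}$$

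This quantity solves the classical problem in which all zeros coincide:
$$\min_{\substack{S(0)=1,\ \deg S\le L\\(1-z)^K\mid S}}\|S\|_2^2=1+\max_{\deg q<K}\frac{q(0)^2}{\sum_{j=1}^Lq(-j)^2}=\Gamma(K,L)^2 .\tag{9}$$
Indeed, divisibility means that $\sum_j\varphi_jq(-j)=q(0)$ whenever $\deg q<K$, so the first equality is least-norm duality. For the second, the discrete Chebyshev polynomials $k!\,\Delta^k\big[\binom xk\binom{x-L}k\big]$ are orthogonal on $\{0,\dots,L-1\}$, with squared norm $(L+k)!/((2k+1)(L-k-1)!)$ [16, §2.8]. Their value at $x=-1$ is $\pm(L+k)!/L!$. The maximum in (9) is therefore
$$\sum_{k<K}(2k+1)\frac{(L+k)!\,(L-k-1)!}{L!^2},$$
which telescopes to $\Gamma(K,L)^2-1$.

The next result shows that no arrangement of zeros is much worse than coincident zeros, even in the peak norm. In this section and the next, $C$ denotes absolute constants.

**Proposition 2.** *Let $z_1,\dots,z_n$ lie on the unit circle, and let $m\ge n\ge1$ and $B\ge1$ be integers. There is a filter $S$ of degree at most $m+B$ that vanishes at every $z_j$ and satisfies*
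$$\|S\|_\infty\le C(1+m/B)^2\,\Gamma(n,m).$$

*Proof.* We take a geometric mean of rotated extremal filters, replace it by a polynomial, and then remove its peaks.

*Step 1: geometric mean.* Let $S_*=(1-z)^nR_*$ attain (9) for $(K,L)=(n,m)$, and put $d=m-n$. Write $R_*$ as a product of $d$ factors $1-\alpha z$, allowing $\alpha=0$. Each $\alpha$ minimizes $\int|1-\alpha z|^2d\mu$ for a nonzero absolutely continuous measure $\mu$ on the circle. Thus $\bar\alpha$ is the barycenter of $\mu$, and $|\alpha|<1$.

Define
$$Q(z)=\prod_{j=1}^n(1-\bar z_jz),\qquad E(z)=\prod_{j=1}^nR_*(\bar z_jz)^{1/n},\qquad E(0)=1 .$$
The function $E$ is analytic and has no zeros near the closed disc. Since $|QE|=\prod_j|S_*(\bar z_jz)|^{1/n}$, Hölder's inequality gives $\|QE\|_2\le\Gamma(n,m)$.

*Step 2: a polynomial in place of $E$.* Suppose $d\ge1$. The argument of $1-\alpha e^{i\theta}$ has derivative less than $1/2$. Hence
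$$\Theta(\theta)=\tfrac d2\,\theta-\arg E(e^{i\theta})$$
is strictly increasing, and it gains $\pi d$ over one period. Let $\theta_1,\dots,\theta_d\in[0,2\pi)$ be the points where $\Theta\in\pi\mathbb Z$, and put $R(z)=\prod_k(1-e^{-i\theta_k}z)$. On the circle, for a constant $\kappa\ne0$,
$$\frac RE=\frac{\kappa}{|E|}\,e^{i\Theta(\theta)}\prod_k\sin\frac{\theta-\theta_k}2 .$$
The product and $\sin\Theta$ change sign at the same points. So $\operatorname{Im}(R/(\kappa E))$ has one sign on the circle, and therefore on the disc.

Consequently, a unimodular multiple $f$ of $R/E$ has $\operatorname{Re}f\ge0$ and $|f(0)|=1$. As in the standard proof of Kolmogorov's inequality,
$$\int|f|^{2/3}\le2\int\operatorname{Re}f^{2/3}\le2 .$$
If $d=0$, take $R=f=1$. In both cases $S_0=QR$ is a filter of degree $m$ with the required zeros, and
$$\int|S_0|^{1/2}\le\|QE\|_2^{1/2}\Big(\int|f|^{2/3}\Big)^{3/4}\le2\,\Gamma(n,m)^{1/2}.\tag{10}$$

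*Step 3: removing peaks.* Divide the circle into $m$ equal arcs $I_k$. Then
$$\sum_k\max_{I_k}|S_0|^{1/2}\le Cm\int|S_0|^{1/2}.\tag{11}$$
To see this, bound each maximum by the mean of the subharmonic function $|S_0|^{1/2}$ over a disc of radius $1/m$. These discs have bounded overlap and lie in the annulus $\big||z|-1\big|\le1/m$. In that annulus, the circular means are at most $e^{1/2}\int|S_0|^{1/2}$, by subharmonicity applied to $S_0$ and to $z^mS_0(1/z)$.

With $|\cdot|$ denoting circular distance, define the positive continuous function
$$U(\theta)=\max_\vartheta\frac{|S_0(e^{i\vartheta})|}{(1+B|\theta-\vartheta|)^4}.$$
It satisfies
$$U(\theta)^{1/2}\le\sum_k\big(1+B\operatorname{dist}(\theta,I_k)\big)^{-2}\max_{I_k}|S_0|^{1/2}.$$
Each weight has integral at most $C(1/m+1/B)$. By (10) and (11), $\int U^{1/2}\le C(1+m/B)\Gamma(n,m)^{1/2}$.

Let $G$ be the outer function with boundary modulus $1/U$ and $G(0)>0$. Jensen's inequality gives
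$$\frac1{G(0)}=\exp\int\ln U\le\Big(\int U^{1/2}\Big)^2\le C(1+m/B)^2\,\Gamma(n,m).$$
Let $\mathcal J$ be the Jackson kernel proportional to $(\sin(k\vartheta/2)/\sin(\vartheta/2))^6$, with $k=\lfloor B/3\rfloor+1$ and mean 1. It has degree at most $B$ and satisfies $\int\mathcal J(\vartheta)(1+B|\vartheta|)^4\le C$.

The convolution $H=\mathcal J*G$ is a polynomial of degree at most $B$ with $H(0)=G(0)$. Since $|S_0(e^{i\theta})|\le(1+B|\vartheta|)^4U(\theta-\vartheta)$, we have $|S_0H|\le C$ on the circle. The filter $S=S_0H/G(0)$ has the stated properties. ∎

## V. Capacity for Perfect Tracking

We can now solve **Problem 1**. The adaptive tracker pays for an internal model twice, once in (2) and once in (4), and each use takes half of its memory. The lower bound shows that every tracker must pay essentially this much.

**Proposition 3.** *For $1\le N\le L/10$,*
$$\Gamma(4N,L)\le\gamma^*(N,L)\le C(1+N^2/L)^5\,\Gamma(4N,L),\tag{12}$$
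$$\Gamma(2N,L)\le\gamma^\circ(N,L)\le C(1+N^2/L)^2\,\Gamma(2N,L).\tag{13}$$
*The lower bounds hold for all $N,L\ge1$.*

*Proof. Lower bounds.* Suppose a tracker has performance $(\gamma,0)$. Take an integer $P>\max(L,4N)$ and any real combination $q$ of sinusoids with frequencies $2\pi k/P$, $k=1,\dots,2N$. Split it as $q=p'-p$, where $p,p'\in\Sigma_N$ have period $P$. The error on $p'$ is periodic with zero mean square, so it vanishes identically.

For $v\in\mathbb R$, let $w$ be the $P$-periodic signal that equals $q$ at times $-L,\dots,-1$, equals $v$ at time 0, and vanishes on the rest of the period. On the stimulus $p+w$, the window before time 0 agrees with $p'$. Thus $y_0=p'_0$ and $e_0=v-q_0$. The same error occurs in every period, so (1) gives
$$(v-q_0)^2\le\gamma^2\Big(v^2+\sum_{j=1}^Lq_{-j}^2\Big).\tag{14}$$

The admissible signals $q$ are the solutions of a recurrence whose characteristic polynomial tends to $(z-1)^{4N}$ as $P\to\infty$. Keeping the initial values fixed and passing to the limit extends (14) to all polynomials $q$ of degree less than $4N$.

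If $4N>L$, such a polynomial can vanish on the window but not at 0, so no finite $\gamma$ is possible. Otherwise, optimizing over $v$ gives $\gamma^2\ge1+q_0^2/\sum_jq_{-j}^2$, and (9) gives $\gamma\ge\Gamma(4N,L)$. For known frequencies, use the same argument with $k=1,\dots,N$ and $p=0$.

*Upper bounds.* We use two consequences of (8). First, pairing consecutive terms and using the convexity of $\operatorname{artanh}$ gives
$$\Gamma(n,m)^2\le\Gamma(2n,2m).\tag{15}$$
Second, if $K\le2L/5$ and $2L/3\le L'\le L$, all arguments of $\operatorname{artanh}$ are at most $3/5$, where its derivative is less than 2. Hence
$$\ln\Gamma(K,L')-\ln\Gamma(K,L)\le\frac{3K^2(L-L')}{2L^2}.\tag{16}$$

Set
$$X=N^2/L,\qquad B=\Big\lceil\frac{L}{20(1+X)}\Big\rceil,\qquad m=\Big\lfloor\frac{L+1-3B}2\Big\rfloor,\qquad M=m+B .$$
Since $L\ge10$, we have $3B\le L/3$. It follows that $2m\ge L-3B\ge2L/3$, that $m\ge n=2N$, and that $2M+B-1\le L$.

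By Proposition 2, every set of $N$ frequencies has an internal model of degree at most $M$ with peak at most
$$g=C(1+X)^2\,\Gamma(2N,m).$$
Apply Proposition 1 with this $g$, which does not depend on the frequencies. By (2), (4) and (15), the tracker has $\varepsilon=0$ and gain at most
$$2g^2\sqrt{1+M/B}\le C(1+X)^5\,\Gamma(4N,2m).$$
By (16),
$$\ln\frac{\Gamma(4N,2m)}{\Gamma(4N,L)}\le\frac{72XB}L\le72\Big(\frac1{20}+\frac1{100}\Big)<5 .$$
This proves (12). For (13), use the linear tracker $e=Sr$ given by Proposition 2 with $m=L-B$, and apply (16). ∎

For $N\le L/10$, (8) gives
$$\ln\Gamma(4N,L)=\frac{8N^2}{L}\Big(1+O\big(N^2/L^2+1/L\big)\Big).$$
The polynomial factors in (12) and (13) therefore do not affect the leading exponent when $N^2/L\to\infty$. As $\gamma\to\infty$ with $\ln\gamma=o(L)$, the largest number of tones that can be tracked perfectly is
$$N_{\rm unknown}\sim\sqrt{\frac{L\ln\gamma}8},\qquad N_{\rm known}\sim\sqrt{\frac{L\ln\gamma}2}.$$

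## VI. Tracking Beyond Capacity

We turn to **Problem 2**. The next result also covers gains close to 1, for which the constant in (12) is too large to be informative.

**Proposition 4.** *For each $\gamma_0>1$ there are $c,C>0$ such that the following hold for all $\gamma\ge\gamma_0$ and $N,L\ge1$.*

1. *If $N\le cL$ and $N\le c\sqrt{L\ln\gamma}$, then $\varepsilon^*(N,L,\gamma)=0$.*
2. *If $C\sqrt{L\ln\gamma}\le N\le cL$, then $\gamma^{-CL/N}\le\varepsilon^*(N,L,\gamma)\le\gamma^{-cL/N}$.*
3. *If $N>L/2$, then $\varepsilon^*(N,L,\gamma)=1$.*

*One tracker, which does not depend on $N$, attains the upper bounds in 1 and 2.*

*Proof. The tracker.* We have $g+\sqrt{g^2-1}\le g\,e^{\sqrt{2\ln g}}$. Hence there is $b>0$, depending only on $\gamma_0$, such that $g=\gamma^b$ satisfies $g(g+\sqrt{g^2-1})\le\sqrt\gamma$. Put
$$\eta=\min\{1/4,(\gamma_0-1)/2\},\qquad M=\lfloor\eta L\rfloor,\qquad B=L-2M .$$
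If $c\le\eta/4$ and $N\le cL$, then $M\ge\eta L/2\ge n$. Also $1+M/B\le\gamma$. By (2) and (4), every filter with $\deg S\le M$ and $\|S\|_\infty\le g$ gives
$$\|e\|_{\rm rms}\le\gamma\|w\|_{\rm rms}+\frac\gamma g\max_j|S(z_j)|\,\|p\|_{\rm rms}.\tag{17}$$

*Perfect tracking.* For every $k\ge1$ there is a polynomial $H_k$ of degree at most $k$ with $H_k(0)=1$, $H_k(1)=0$ and $\|H_k\|_\infty\le e^{2/k}$ [9], [10]. As in [11], take $S(z)=\prod_jH_k(\bar z_jz)$ with $k=\lfloor M/n\rfloor$. Its peak is at most $e^{4n^2/M}$. For small $c$, this is at most $g$ whenever $N\le c\sqrt{L\ln\gamma}$. Then (17) proves part 1.

*Upper bound in part 2.* Define $\varrho$ by $\varrho^n=g^{-1/2}$, and let $f=\sum_kf_kz^k$ be the Blaschke product with zeros $\varrho z_j$. Thus $|f(0)|=g^{-1/2}$. Put $\delta=\varrho^{M+1}$ and use Babenko's approximant [17],
$$A(z)=\sum_{k=0}^M(\varrho^k-\varrho^{2M+2-k})f_kz^k .$$
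Then
$$f(\varrho z)-A(z)=\delta\sum_{k\ge0}\varrho^{|k-M-1|}f_kz^k .$$
The sum is the convolution of $f$ with a modulated Poisson kernel, so its modulus on the circle is at most 1. Since $A(0)=(1-\delta^2)f(0)$, the filter $S=A/A(0)$ satisfies
$$\|S\|_\infty\le\frac{\sqrt g}{1-\delta},\qquad|S(z_j)|\le\frac{\sqrt g\,\delta}{1-\delta^2}.$$
Moreover $\delta\le\gamma^{-b\eta L/(4N)}$. For small $c$ and $N\le cL$, this gives $\delta\le1-\gamma_0^{-b/2}\le1-g^{-1/2}$. So (17) applies and yields $\varepsilon\le\gamma\delta\le\gamma^{-cL/N}$.

*Reduction of the lower bounds to filters.* Suppose a tracker has performance $(\gamma,\varepsilon)$. Fix $h>0$, put $\omega_k=(k-\frac12)h$, and let
$$p_t=N^{-1/2}\sum_{k=1}^N(\xi_k\cos\omega_kt+\xi_k'\sin\omega_kt),$$
with independent standard Gaussian coefficients. Let $w$ be independent white Gaussian noise of variance $\sigma^2$.

All signals are stationary, so the ergodic theorem and (1) give $\mathbb Ee_0^2\le(\gamma\sigma+\varepsilon)^2$. The best mean-square predictor from a Gaussian window is linear. Hence some real filter $S$ of degree at most $L$ satisfies
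$$\frac1{2N}\sum_{k,\pm}|S(e^{\pm i\omega_k})|^2+\sigma^2\|S\|_2^2\le(\gamma\sigma+\varepsilon)^2 .\tag{18}$$

For part 3, take $\sigma=0$ and $h=\pi/N$. The $2N>L$ nodes are then equally spaced around the circle, so the left side equals $\|S\|_2^2\ge1$. Thus $\varepsilon\ge1$, and the tracker $y=0$ attains this value.

*Lower bound in part 2.* Put
$$h=\frac1{48L},\qquad d=\big\lceil96\pi\ln(18\gamma^2)\,L/N\big\rceil .$$
For large $C$, the hypothesis gives $d\le N$. Suppose performance $(\gamma,9^{-d})$ were possible, and take $\sigma=\varepsilon=9^{-d}$. Write $s(\theta)=S(e^{i\theta})$. By (18), $\|S\|_2\le2\gamma$, and the sum of $|s|^2$ over the nodes is at most $8N\gamma^2\varepsilon^2$.

Form $\lfloor2N/d\rfloor$ disjoint groups of $d$ consecutive nodes. Each group consists of the midpoints of $d$ equal parts of an interval $I$ of length $dh$. The union $V$ of these intervals has normalized length $\beta\ge N/(96\pi L)$.

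On $I$, the Taylor polynomial of $s$ of degree $d-1$ has uniform error at most
$$\frac{(dh)^{d-1}}{(d-1)!}\int_I|s^{(d)}|\,d\theta\le(6h)^d\Big(\frac1{|I|}\int_I|s^{(d)}|^2d\theta\Big)^{1/2}.$$
The Lagrange formula bounds the Lebesgue constant of the group on $I$ by $d2^{d-1}\le3^d$. Applying this bound to the Taylor polynomial gives
$$\sup_I|s|\le3^d\max_{\text{nodes in }I}|s|+(24h)^d\Big(\frac1{|I|}\int_I|s^{(d)}|^2d\theta\Big)^{1/2}.$$
Now square, integrate and sum over the intervals. Using $\|s^{(d)}\|_2\le L^d\|S\|_2$, $24hL=1/2$ and $Nh\le1/48$, we obtain
$$\frac1{2\pi}\int_V|s|^2d\theta\le\gamma^218^d\varepsilon^2+8\gamma^24^{-d}\le9\gamma^24^{-d}.$$

Since $S(0)=1$, we have $\int\ln|s|^2\ge0$, which is Bode's sensitivity integral. Jensen's inequality on $V$ and on its complement then gives
$$0\le\beta\ln\frac{9\gamma^24^{-d}}\beta+(1-\beta)\ln\frac{4\gamma^2}{1-\beta}\le\ln(18\gamma^2)-\beta d\ln4<0 .$$
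This contradiction shows that $\varepsilon^*\ge9^{-d}\ge\gamma^{-CL/N}$. ∎

## VII. Continuous Time and Experiments

The square-root law does not depend on sampling. A *continuous-time tracker* with delay $\tau$ and memory $T\ge\tau$ is a time-invariant map between measurable signals for which $y(t)$ depends only on $r$ over $[t-T,t-\tau]$. Performance is defined by (1), with time integrals in place of sums.

**Proposition 5.** *Fix $\gamma>1$. There is $c(\gamma)>0$ such that a continuous-time tracker with performance $(\gamma,0)$ on $N$ tones exists if $1\le N\le c(\gamma)\sqrt{T/\tau}$. None exists if $N>\frac\gamma4\sqrt{T/\tau}$.*

*Proof.* For existence, let $L=\lfloor T/\tau\rfloor$ and apply the tracker of Proposition 4 to $r(t-\tau),\dots,r(t-L\tau)$ at every real $t$. Integrating (7) over the starting time gives (4), and (2) holds at the points $e^{\pm i\omega_k\tau}$. The proof of part 1 then applies unchanged.

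For the converse, repeat the construction leading to (14), with a long period and with $w=q$ on $[-T,0]$ and zero on the rest of the period. Then $e=-q$ almost everywhere on $[0,\tau]$. Letting the period grow gives
$$\int_0^\tau q^2dt\le\gamma^2\int_{-T}^0q^2dt$$
for every polynomial $q$ of degree less than $K=4N$.

Take $q(t)=\sum_{k<K}(2k+1)\mathcal L_k(1+2t/T)$, where $\mathcal L_k$ are the Legendre polynomials. The integral on the right equals $TK^2$, and $q(t)\ge K^2$ for $t\ge0$. Hence $K\le\gamma\sqrt{T/\tau}$. ∎

We report no new data, but the bounds suggest experiments. As an illustration, a sampled tracker with a delay of 0.1 s and a memory of 5 s has $L=50$. By (8) and Proposition 3, perfect tracking of every sum of one, three or five tones requires a gain of at least 1.17, 4.1 or 52, respectively. For thirteen tones it is impossible.

The hard stimuli in our proofs have closely spaced frequencies, and some crowding is necessary. Let $m=\lfloor L/6\rfloor\ge1$, and suppose the distinct points among the $z_j$ are at least $3\pi/m$ apart in angle. Consider the shifted Fejér kernel
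$$\Phi(e^{i\theta})=e^{im\theta}\Big(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\Big)^2,$$
a polynomial of degree less than $2m$ that vanishes at $z=0$. Over the distinct points, the matrix $(\Phi(\bar z_kz_j))$ has unit diagonal and absolute off-diagonal row sums at most $2\sum_{l\ge1}(3l)^{-2}<1/2$. So there are $|c_k|\le2$ for which $S(z)=1-\sum_kc_k\Phi(\bar z_kz)$ vanishes at every $z_j$, and $\|S\|_\infty\le6$.

Proposition 1 with $M=B=2m$ and $g=6$ therefore tracks all such stimuli perfectly, at a gain independent of $L$, even though they can contain a number of tones proportional to $L$. Varying the spacing of the tones at fixed number and power would thus help to distinguish a limit on memory from a limit on the number of internal oscillators.

## VIII. Conclusion

A sum of sines can be unpredictable without being random. At a fixed noise gain greater than 1, the number of arbitrary tones that a delayed tracker can follow perfectly grows as the square root of its memory. In the sampled model we found the leading constant for large gains, the cost of not knowing the frequencies, and the order of the error exponent beyond capacity. The tracker that meets these bounds is homogeneous, follows single sines perfectly when its memory is long enough, and must fail on sufficiently rich sums.

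These are worst-case results for strictly finite memory. They do not identify the mechanism used by the fish, and they do not explain its loss of single-sine accuracy at high frequencies. The exact capacity constant at a fixed gain remains open, as do the corresponding laws for fading memory and for explicit swimming dynamics.
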